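# Q-Learning with Sample Averages Can Follow Any Computable Path in an ε-Stationary Environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** When reinforcement learning (RL) is run on features of a partially observable system, the transition probabilities seen by the learner depend on its own policy. If they stay within ε of a fixed matrix, the value estimates are known to end up within O(ε) of the corresponding optimal values. This article shows what can happen inside that neighbourhood. We consider Q-learning with step sizes 1/n and a zero initial table, and certainty-equivalence learning. Both use η-greedy exploration with a fixed tie rule. For every computable polygonal path in a cube we construct a finite, ergodic, ε-stationary environment in which, with probability one, designated value estimates have exactly the limit points of the rescaled path. The scale can be arbitrarily close to the largest that the transition graph permits, and the size of the environment is bounded independently of the path. Consequently, almost sure convergence of these algorithms is undecidable, and in fact Π⁰₃-complete. They can also converge almost surely to uncomputable numbers.

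## 1 Introduction

The convergence theory of RL concerns Markovian Decision Problems (MDPs), whereas a robot learns from a few features of a state that it cannot measure. Kalmár, Szepesvári and Lőrincz [10] pointed out the resulting difficulty: the transition probabilities between features depend on the policy, and learning keeps changing the policy. They introduced *ε-stationary* MDPs, whose transition probabilities may vary within ε of a fixed matrix. They proved that model-based estimates end up in a neighbourhood of size O(ε), and conjectured that RL estimates would oscillate on this scale. A corresponding bound for Q-learning was obtained in [18].

If the policy is held fixed, Q-learning on features converges under an ergodicity assumption [16, 11]. If it follows the estimates, periodic oscillation can occur [3]. This leaves two questions. Which asymptotic behaviours are possible? And is there a criterion that tells the designer whether learning on given features will converge?

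We answer them for the sample-average algorithms of [10] under η-greedy exploration. Every computable path can be followed, however small ε is, and no effective criterion exists. The results concern the stochastic algorithms themselves and hold with probability one.

The proof turns the learner's table into a computer. A sample average multiplied by its visit count is a counter, and the greedy action reveals the sign of this counter to the environment. The difficulty is that exploration falsifies each reading with constant probability, while the environment has only a short memory. The clock, the program counter and the data must therefore all be kept in the table, and the computation must recover from arbitrary errors.

Section 2 defines the setting, states the main theorem and derives its consequences. Section 3 gives the construction and its analysis. Earlier work is discussed in Section 4, and Section 5 contains the conclusions.

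## 2 Learning on Almost Stationary Features

### 2.1 Features and ε-Stationarity

A partially observable MDP (POMDP) consists here of a finite set of hidden states, an initial state, the actions 0 and 1, transition probabilities, a map from states to a finite set F of features, and costs c(f,a). All numerical data are rational. The learner sees only features and costs.

A POMDP is *ergodic* if its hidden chain is irreducible and aperiodic under every stationary policy that gives both actions positive probability. It is *ε-stationary around* p\* if, for every hidden state with feature f, every action a and every feature f′, the probability that the next feature is f′ is within ε of p\*(f,a,f′). The feature process is then ε-stationary in the sense of [10], whatever the learner does.

We write Q\* and v\* for the optimal action-values and values of the MDP (F,{0,1},p\*,c) with discount factor γ.

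### 2.2 The Algorithms

*Q-learning* [19] starts from Q₀ = 0 and updates the visited entry by

$$Q_{t+1}(f_t,a_t)=\Big(1-\frac1N\Big)Q_t(f_t,a_t)+\frac1N\big(c(f_t,a_t)+\gamma v_t(f_{t+1})\big).$$

Here N counts the visits to that entry, including the present one, and $v_t(f)=\min_aQ_t(f,a)$.

*Adaptive Dynamic Programming* (ADP) takes $Q_t$ to be the optimal action-value function of the empirical MDP. Untried pairs are treated as self-loops of cost zero.

Both algorithms are *η-greedy*. They choose an action minimizing $Q_t(f_t,\cdot)$ with probability 1−η/2 and the other action with probability η/2. Ties go to action 0.

### 2.3 The Possible Behaviours

For a sequence $y=(y^1,y^2,\dots)$ in $[-1,1]^m$, let Λ(y) be the set of limit points of the infinite polygonal path through $y^1,y^2,\dots$

**Theorem 1.** *Fix m ≥ 1 and rationals γ, η, θ ∈ (0,1) and ε ∈ (0,1/8]. There are an MDP (F,{0,1},p\*,c), whose size depends only on m, and features $f^1,\dots,f^m$ with the following property.*

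*From any program that computes a sequence y of rational points of $[-1,1]^m$, one can compute an ergodic POMDP that is ε-stationary around p\*. Its number of states is bounded in terms of m, η and θ. On this POMDP each algorithm of Section 2.2 satisfies, with probability one:*

1. *the limit points of $e_t=(v_t(f^i)-v^*(f^i))_{i\le m}$ form the set $2\gamma\theta\varepsilon\,\Lambda(y)$;*
2. *$v_t(f)\to v^*(f)$ for every other feature f;*
3. *the whole table $Q_t$ converges if and only if y converges.*

*Conversely, on any POMDP that is ε-stationary around p\* and uses only feature transitions allowed by p\*, all limit points of $e_t$ lie in $[-2\gamma\varepsilon,2\gamma\varepsilon]^m$ with probability one.*

The proof occupies Section 3. In the corollaries γ, η and ε are fixed as above, and either algorithm may be used.

**Corollary 1.** *The set of POMDPs on which $Q_t$ converges almost surely is Π⁰₃-complete. Hardness holds already for ergodic ε-stationary POMDPs of bounded size on which convergence has probability 0 or 1.*

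*The problem remains undecidable under the promise that either $Q_t\to Q^*$ almost surely, or almost surely $\limsup v_t(f^1)-\liminf v_t(f^1)\ge3\gamma\varepsilon$.*

*Proof.* Almost sure convergence says that for every rational δ > 0 there is a T such that, for all T′ ≥ T,

$$P\Big(\max_{T\le t\le T'}\|Q_t-Q_T\|>\delta\Big)\le\delta .$$

This probability is a computable rational, so the property is Π⁰₃.

Every Π⁰₃ statement can be put effectively in the form "all the sets $W_1,W_2,\dots$ are finite", with $W_i$ uniformly recursively enumerable. This follows from the Σ⁰₂-completeness of finiteness [17]. Enumerate these sets, adding at most one element per step. Let $y^{2k}=2^{-i}$ if step k adds an element to $W_i$, and let all other terms be 0. Then y converges exactly when the statement is true, and Theorem 1 applies.

For the last claim take θ = 3/4. Let y be zero until a given Turing machine halts, and let it alternate between 1 and −1 afterwards. ∎

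In particular, every sound, effectively axiomatized theory fails to prove convergence for some finite POMDP on which Q-learning does converge almost surely.

**Corollary 2.** *A point of $(-2\gamma\varepsilon,2\gamma\varepsilon)^m$ is the almost sure limit of $e_t$ on some POMDP that is ε-stationary around p\* if and only if it is the limit of a computable sequence of rational points.*

*Proof.* For sufficiency choose θ close enough to 1, rescale the sequence, clip it to the cube and apply Theorem 1. For necessity, the expectations of $e_t$ form a computable rational sequence. They converge to the point by bounded convergence. ∎

Such limits include uncomputable numbers, for example small rational multiples of $\sum_i 2^{-i}$, where i runs over the indices of halting machines.

**Corollary 3.** *Let $\Gamma\subset(-2\gamma\varepsilon,2\gamma\varepsilon)^m$ be nonempty, compact and connected. Suppose that one can compute finite rational sets $\Gamma_k$ within Hausdorff distance $2^{-k}$ of Γ. Then Γ is almost surely the set of limit points of $e_t$ on some ergodic ε-stationary POMDP.*

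*Proof.* Since Γ is connected, all of $\Gamma_k$ can be visited by steps of length at most $3\cdot2^{-k}$. Visit it in this way, move to a nearest point of $\Gamma_{k+1}$, and continue. The resulting path has limit set Γ. Rescale and clip as before. ∎

## 3 The Construction

### 3.1 The Environment

The features are arranged in a ring of d+m *cells*. The first d are *machine cells*, where d will be fixed in Section 3.3. The others are *output cells*. Table 1 describes cell i.

| Feature | Action 0 | Action 1 |
|---|---|---|
| waitᵢ | cost 0; stay | cost 1; go to chooseᵢ |
| chooseᵢ | cost γ (machine cell) or 2 (output cell); go to waitᵢ₊₁ | cost 0; go to payᵢ(ξ), where ξ = −1, 0, 1 with probabilities ¼−β, ½, ¼+β |
| payᵢ(ξ) | cost 1+ξ; go to waitᵢ₊₁ | the same |

**Table 1.** A cell. The *bias* β ∈ [−ε,ε] is determined by the hidden state.

The matrix p\* corresponds to β = 0, so v\*(chooseᵢ) = γ. We put $f^i=\text{choose}_{d+i}$.

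Exploration carries the learner round the ring, and almost surely every pair is eventually tried. Both algorithms keep $v_t(\text{wait}_i)=0$ throughout. Once every pair has been tried, $v_t(\text{pay}_i(\xi))=1+\xi$, the entry $Q_t(\text{choose}_i,0)$ equals its cost, and

$$Q_t(\text{choose}_i,1)=\gamma\,(1+Z_i/N_i).\tag{1}$$

Here $N_i$ is the visit count of this entry, and $Z_i$ is an integer that changes by ξ at each visit. For Q-learning this holds because the entry is the average of its targets, each of which is 0, γ or 2γ.

From then on action 1 is greedy at the choice feature of every output cell. The conditional mean of ξ is at most 2ε in absolute value. Thus (1) and the strong law for martingales prove the last assertion of Theorem 1.

In a machine cell, action 0 is greedy exactly when $I_i=\mathbf 1\{Z_i\ge0\}$ equals 1. Action 1 therefore has probability $\pi(I_i)$, where π(1) = η/2 and π(0) = 1−η/2.

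A *round* consists of two passes round the ring. During the first pass the machine cells have no bias. The hidden state records the vector $a\in\{0,1\}^d$ of actions taken at their choice features, and whether any of them produced a nonzero ξ. If none did, machine cell i has bias $U_i(a)$ in the second pass. Otherwise it has no bias. The record is then erased.

Number the rounds from the first one that begins after every pair has been tried. Let $Z(n)\in\mathbb Z^d$ list the counters of the machine cells at the start of round n.

**Lemma 1.** *For every K there is a rational μ = μ(d,K,η,ε) > 0 with the following property. Given a rational map $G:\{0,1\}^d\to[-K,K]^d$, one can compute biases $U_i(a)\in[-\varepsilon,\varepsilon]$ for which Z(n) is a Markov chain with*

$$E[Z(n+1)-Z(n)\mid\text{past}]=\mu\,G(I(n)).$$

*Its increments are at most 2 in each coordinate. Every step to a neighbouring lattice point has probability bounded away from zero.*

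*Proof.* Let H(I,a) be the probability that the first pass has actions a and produces no nonzero ξ. This matrix is the d-th tensor power of the 2×2 matrix with rows $(1-\pi(I),\pi(I)/2)$, I = 0,1. It is invertible because π(0) ≠ π(1). The mean increment of $Z_i$ is

$$2\pi(I_i)\sum_aH(I,a)U_i(a).$$

Solve for $U_i$, and take μ small enough. A step to a neighbour occurs if action 1 is chosen at just one machine choice in the round and ξ has the required sign. ∎

Among the machine cells there will be m *modulators*, which drive the output cells. Let δ be the probability that the majority of ν independent η-greedy choices is not the greedy action. Choose an odd ν with 1−2δ ≥ θ.

The hidden state also stores the first-pass choices at the modulators in the last ν completed rounds, initially all 0. Output cell i has bias θε/(1−2δ) if the majority for modulator i is action 0, and the opposite bias otherwise.

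We retain only the reachable hidden states. The POMDP is ε-stationary by Table 1. It is ergodic, since ν rounds with action 0 at every choice feature restore the initial state, and that state has a self-loop. It remains to choose G.

### 3.2 The Program

We use programs whose registers hold numbers in [0,1]. A counter with content j is held as $2^{-j}$. There are three kinds of ordinary instruction:

- replace r by r/2;
- replace r by (r+1)/2;
- test whether r = 1, jump accordingly, and double r if the answer is no.

The first and third are the usual counter operations. The first and second can write binary digits into a register.

Counter programs are universal [13]. Hence there is a fixed *generator*, depending only on m, that works as follows when one of its counters initially holds a code of the program for y. It runs through stages k = 1,2,…, and in stage k it writes k digits into each of m registers $o'_i$. After that stage $o'_i$ is within $2^{-k}$ of $(1+y_i^k)/2$.

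Our program has input counters $j_1,j_2$, write-only registers $j_1',j_2',o'_1,\dots,o'_m$, *display* registers $o_1,\dots,o_m$, and work counters. One run is called an *epoch*, and $j=j_1+j_2$ is its *index*. An epoch does the following.

1. It writes $(j_1-1,j_2+1)$ into the counters $(j_1',j_2')$ if $j_1>0$, and writes $(j_2+1,0)$ otherwise.
2. It simulates j steps of the generator with writing suppressed, and counts the number φ(j) of completed stages.
3. It runs a second copy of the generator, with writing, for φ(j) stages.
4. It executes the special instruction *end*. This copies $(j_1',j_2',o')$ into $(j_1,j_2,o)$, resets all other registers to their initial constants, and returns to the first instruction.

An epoch takes between j and $C_0(j+1)$ instructions, for an integer $C_0$ independent of y. Successive epochs run through all j+1 inputs of index j and then pass to index j+1. The function φ is nondecreasing and unbounded, with increments at most one.

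Put $\zeta=1/(8C_0)$ and $B=2^{1+1/\zeta}$. We add a *watchdog* register w. Every ordinary instruction replaces it by min(1,Bw), and *end* sets it to 0. In an exact computation it is always zero.

Represent the current instruction by a unit vector q. Let z consist of q and all the registers, and let σ clip each coordinate to [0,1]. Then instruction ℓ acts by

$$z\mapsto\sigma(A_\ell z)$$

for a rational affine map $A_\ell$. For a test, which we give two distinct successors, the new register is σ(2r) and the successors receive σ(2r−1) and σ(2−2r).

The coordinates of $A_\ell z$ other than w do not depend on w, and are 2-Lipschitz in the supremum norm. The code of y enters only as a constant in [0,1] in $A_{\rm end}$.

### 3.3 The Network and the Drift

Table 2 describes a network with four layers, numbered modulo 4. Each *unit* u has an affine input $L_u$, which is a function of the preceding layer. A vector in the table stands for one unit per coordinate. We put $g_{\rm end}=2$, and $g_\ell=1$ for the other instructions.

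| Layer | Unit | Input from the preceding layer |
|---|---|---|
| 0 | $z$ | $z$ |
| 1 | $z$ | $z$ |
| 1 | $\hat q_\ell,\ q^-_\ell,\ q^+_\ell$ | $10q_\ell-4,\ \ 10q_\ell-1,\ \ 10q_\ell-8$ |
| 2 | $z^\ell$ | $A_\ell z-(B+2)(1-\hat q_\ell)$ |
| 2 | $\hat q_\ell,\ o$ | $3\hat q_\ell-1,\ \ o$ |
| 2 | many, none | $3\sum_\ell\hat q_\ell-4,\ \ 2-3\sum_\ell\hat q_\ell$ |
| 2 | grow | $3\hat q_{\rm end}-1-3\,\text{brake}$ |
| 3 | $z$ | $\frac12+\sum_\ell g_\ell\,(z^\ell-\frac12\hat q_\ell)$ |
| each | latch | $6\,\text{latch}-1+8\,\text{alarm}$ |
| each | brake | $6\,\text{latch}-4$ |

**Table 2.** The network. In layers 0, 1, 2 and 3, "alarm" stands for $w$, $\sum_\ell(q_\ell^--q_\ell^+)$, many + none, and 0, respectively.

Let the integer b ≥ 1 bound all $|2L_u-1|$ on the unit cube, uniformly in y. Put K = 20(b+1) and κ = 1/(2b+2).

We work with X = Z/μ. It has a coordinate $X_u$ for each unit, two *clock* coordinates $x_0,x_1$, and m modulators $Y_i$. This fixes d.

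Put $x_2=-x_0$, $x_3=-x_1$ and $\rho=|x_0|+|x_1|$, with indices read modulo 4. *Quadrant* p is the quadrant where $x_p$ and $x_{p+1}$ are nonnegative. Boundary points are assigned by the indicators I. In quadrant p the drift G is given by Table 3.

| Coordinate | Drift |
|---|---|
| $x_p$ | $-1$ |
| $x_{p+1}$ | $1+I_{\rm grow}-\kappa I_{\rm brake}$ |
| u in layer p (*read*) | $1-2I_u$ |
| u in layer p+1 (*written*) | $2L_u(I)-1$ |
| u in layer p+2 or p+3 (*cleared*) | $K(1-2I_u)$ |
| $Y_i$ | $2\,(\text{drift of }x_0)+I_{o_i}-I_{Y_i}$ |

**Table 3.** The drift. The units grow, brake and $o_i$ are those of layer p, and $I_{\rm grow}=0$ unless p = 2.

By Lemma 1,

$$X(n)=X(0)+\sum_{n'<n}G(I(n'))+M(n),$$

where M is a martingale with bounded increments. From now on time is measured in rounds, logarithms are to base 2, and constants may depend on everything fixed so far.

### 3.4 Details of Learning

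Call a state *tidy* if $|X_u|\le3(b+1)\rho$ for every unit. Start from a tidy state in quadrant $k_0$, at a time $\tau_{k_0}$. Let $\tau_{k+1}$ be the first time from $\tau_k$ onwards at which $x_k\le0$.

*Phase* k runs from $\tau_k$ to $\tau_{k+1}$, and its *size* is $D_k=\rho(\tau_k)$. The *value* of a unit of layer k in this phase is

$$[u]=\sigma\Big(\frac12+\frac{X_u(\tau_k)}{2D_k}\Big).$$

Let $E_k$ be one plus the largest oscillation of a coordinate of M during the phase, truncated after $2D_k$ rounds. Define $E'_k$ in the same way, omitting the layer being written.

A phase is *quiet* if $E_k\le D_k^{2/3}$ and $D_k\ge D_*$, where $D_*$ is a sufficiently large constant. The maximal Azuma inequality gives constants C, c > 0 such that, for λ ≥ 2 and $D_k\ge D_*$,

$$P\big(E_k>\lambda\sqrt{D_k}\mid\text{past}\big)\le Ce^{-c\lambda^2}.\tag{2}$$

So a phase of size $D\ge D_*$ fails to be quiet with probability at most $C\exp(-cD^{1/3})$.

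**Lemma 2.** *Suppose that phases $k_0,\dots,k$ are quiet. Then $0.7D_k\le D_{k+1}\le2.1D_k$, and at time $\tau_{k+1}$ all units satisfy $|X_u|\le12(b+1)D_{k+1}$.*

*If $k\ge k_0+2$, put $g=1+[\mathrm{grow}]-\kappa[\mathrm{brake}]$. Then phase k lasts $D_k+O(E'_k)$ rounds, and $D_{k+1}=gD_k+O(E_k')$. For u in layer k,*

$$\sum_{\tau_k\le n<\tau_{k+1}}I_u(n)=D_k[u]+O(E'_k).\tag{3}$$

*For u in layer k+1, with $L_u$ evaluated at the values of layer k,*

$$[u]=\sigma\Big(\frac12+\frac{L_u-1/2}{g}+\frac{M_u(\tau_{k+1})-M_u(\tau_k)}{2D_{k+1}}+O\Big(\frac{E'_{k-1}+E'_k}{D_k}\Big)\Big).\tag{4}$$

*These conclusions hold from $k=k_0$ onwards, with $E'_{k_0-1}=1$, if initially $x_{k_0+1}=0$ and all layers other than $k_0$ are zero.*

*Proof.* While $x_k>0$, the quadrant is k−1 or k. In both, $x_{k+1}$ has drift at least 3/4. Hence the quadrant is k throughout the phase, apart from its first $O(E_k')$ rounds. The phase therefore lasts $x_k(\tau_k)+O(E'_k)$ rounds. For $k>k_0$ we have $x_k(\tau_k)=D_k-O(1)$. The drift of $x_{k+1}$ lies in [3/4,2], which gives the bounds on $D_{k+1}$.

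Consider a coordinate that starts at x and is pushed towards zero at speed s. After t rounds it equals

$$\operatorname{sign}(x)\,(|x|-st)^++O(E'_k).$$

This is immediate until its first change of sign. Afterwards it follows by looking back to the latest change of sign.

A unit that is read has speed 1, and its total change is $\sum(1-2I_u)+O(E'_k)$. Comparing the two expressions gives (3). Summing the affine drifts and using (3) gives the formula for $D_{k+1}$. It also shows that a written unit changes by

$$D_k(2L_u-1)+M_u(\tau_{k+1})-M_u(\tau_k)+O(E'_k).$$

Up to terms $O(E_k)$, a unit grows only when it is written, and then by at most $bD_k$. Clearing begins two phases after the start of writing. The initial contents meet a full clearing phase no later than phase $k_0+3$. Since $3/0.7^3+1/0.7^2<12$ and K = 20(b+1), induction shows both that the stated bound on the units holds and that every full clearing phase reduces its layers to $O(E'_k)$.

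Thus for $k\ge k_0+2$ a written unit starts at $O(E'_{k-1})$, which proves (4). Under the last hypothesis of the lemma the first phase is already a full one, and no initial clearing is needed. ∎

We discard the first three phases, except under that last hypothesis. A *crash* occurs when a latch has value at least 1/2. A *cycle* consists of four consecutive phases, the first of which has k ≡ 0 mod 4. After a general tidy start we use only cycles with $k\ge k_0+4$. The content z of a cycle is the value of the units z in layer 0.

**Lemma 3.** *As long as all phases are quiet, the following hold.*

(a) *From the third phase after a crash onwards, each phase multiplies the size by at most 1−κ/2.*

(b) *Suppose that no crash has occurred by the end of a cycle that starts with phase k and has size D. Then w < 1/2, and exactly one $q_\ell$ exceeds 0.6. The next content is $\sigma(A_\ell z)+O(E/D)$, and the next size is $g_\ell D+O(E)$. Here $E=\max(E'_{k-1},E_k,\dots,E_{k+3})$.*

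(c) *Suppose that a cycle starts with latch and brake equal to 0, with w ≤ 1/20, and with q within 1/20 of a unit vector. Then latch and brake remain 0 through the cycle.*

*Proof.* Since g ≤ 2, equation (4) turns every input of at least 2 into the value 1, and every input of at most −1 into the value 0. It also gives $q_\ell^-\ge q_\ell^+$, so all alarms are nonnegative.

(a) After a crash the latch is 1 in every later phase. One phase later the brake is 1 as well, and after one more phase grow is 0.

(b) Without a crash all brakes are 0, so g = 1 except possibly when layer 2 is read. A value w ≥ 1/2 would cause a crash. So would any $q_\ell\in[0.3,0.6]$, because it gives $q_\ell^--q_\ell^+=1$. Hence each $\hat q_\ell$ is exactly 0 or 1. Exactly one of them is 1, since otherwise many or none causes a crash.

For this ℓ we have $z^\ell=\sigma(A_\ell z)+O(E/D)$, and all other $z^{\ell'}$ vanish. When layer 2 is read, $g=g_\ell$. This cancels the factor $g_\ell$ in the input of layer 3, and the last phase copies the result.

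(c) The input of the first latch is at most −0.6, and all later alarms vanish. ∎

In case (b) we say that the cycle *executes* instruction ℓ.

### 3.5 Recovery from Errors

Let 𝒮 be the event that the following three statements hold.

- (S1) Z(n)/n → 0.
- (S2) For each i and each constant C′, the rounds with $|Y_i|\le C'$ have density zero.
- (S3) The limit points of $\big(\frac1n\sum_{n'<n}(2I_{Y_i}(n')-1)\big)_{i\le m}$ form the set Λ(y).

This event is unaffected by any finite initial part of the trajectory. We shall show that it has probability one.

A *proper start* is the beginning of a cycle, of size D, immediately after an *end*, at which the two input registers are within $D^{-0.3}$ of valid counter values. All phases since the tidy state must have been quiet, with no crash.

We also count as proper the *ideal start* of size D. There $x_0=D$ and $x_1=0$, and layers 1, 2 and 3 are zero. Layer 0 holds the initial content for input (0,0), rounded to the lattice, with latch and brake equal to 0. The modulators are arbitrary.

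**Lemma 4.** *Consider a proper start of sufficiently large size D and index j ≤ ζ log D. With conditional probability at least 1/2, all phases are quiet until a crash, or for ever if there is no crash. In the latter case 𝒮 holds almost surely. From an ideal start no crash occurs while the phases are quiet.*

*Proof.* Suppose that the phases are quiet and there is no crash. After i correct epochs the index has grown by at most $1+\sqrt{2i}$, and the size has grown by a factor of at least $1.9^i$. If the initial size is large, every epoch therefore satisfies j+1 ≤ 2ζ log D, with its own j and D. Its correct execution takes at most ¼ log D instructions.

We check inductively that this execution takes place. Each cycle at most doubles the error in the coordinates other than w, and adds $O(D^{-1/3})$. The error thus stays $O(D^{1/4-0.3})$, which is below 1/20. By Lemma 3 the right instructions are executed.

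The write-only registers start within $O(D^{-1/3})$ of their constants and undergo nonexpanding maps. Their final error is $O(D^{-1/3}\log D)$. The next start is therefore proper, and its size lies between 1.9D and 2.1D.

An epoch has O(log D) phases. The probabilities of non-quiet phases, given by (2), consequently sum to less than 1/2.

From an ideal start the initial index is 0. The ratio (j+1)/log D is then uniformly as small as we please, if the initial size is large. After t instructions of an epoch we have $w=O(B^tD^{-1/3})$, so w stays below 1/20. Lemma 3(c) excludes a crash.

It remains to derive 𝒮 when the run continues for ever. An epoch of index j has at least j cycles, and j → ∞. The current size is therefore o(n), and so are the clock and all units. Also M(n) = o(n) almost surely.

The quantity $Y_i-2x_0$ has drift $I_{o_i}-I_{Y_i}$. This is nonpositive when $Y_i\ge0$ and nonnegative otherwise. Looking back to the latest change of sign of $Y_i$, or to the start, gives $Y_i=o(n)$. This proves (S1), and also

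$$\sum_{n'<n}\big(I_{o_i}(n')-I_{Y_i}(n')\big)=o(n).\tag{5}$$

Within each quadrant the drift of $Y_i$ has constant sign and magnitude at least 1/2. So $Y_i$ spends $O(E_k)=o(D_k)$ rounds of phase k in any fixed bounded interval. This proves (S2).

By (3) and (5), the average in (S3) is, up to o(1), the running time average of 2[o]−1. Let block j be the period during which the display shows results of epochs of index j. In this block $2[o]-1=y^{\varphi(j)}+o(1)$.

If the block begins at size D, it lasts at least a constant times $1.9^jD$ rounds. Only O(jD) rounds precede it. The running average at its end is therefore $y^{\varphi(j)}+o(1)$. During the next block the average follows, up to o(1), the straight segment to $y^{\varphi(j+1)}$, in steps that tend to zero. Since φ takes all large integer values in order, (S3) follows. ∎

A corrupted computation might never reach *end*. The watchdog deals with this by amplifying the sampling noise.

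**Lemma 5.** *There is a p₁ > 0 with the following property. Suppose that a cycle of sufficiently large size D begins after quiet phases and with no crash. With conditional probability at least p₁, a crash or an end occurs within ζ log D cycles, and all phases until then are quiet.*

*Proof.* We stop as soon as a crash or an *end* occurs. Fix a large constant λ. By (2), with probability at least 1/2 the first three phases have $E_k\le\lambda\sqrt D$.

Let k be the fourth phase, which writes the unit w of layer 0. For a constant R to be chosen, define a law P′ by giving the cell of this unit the bias $R/\sqrt D$ in each first pass. We do this during phase k only, and for at most $2D_k$ rounds.

This adds between $\eta R/(\mu\sqrt D)$ and $2R/(\mu\sqrt D)$ to the drift of $X_w$. It changes no other drift, because the probability of a nonzero ξ is unchanged. Each modified draw has χ²-divergence 8R²/D. The second moment of dP′/dP is therefore $\exp(O(R^2))$.

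Apply Azuma's inequality under P′, with λ large independently of R. With P′-probability at least 1/2 the phase is quiet, lasts at least D/2 rounds, and satisfies

$$E'_k\le\lambda\sqrt D,\qquad M_w(\tau_{k+1})-M_w(\tau_k)\ge\Big(\frac{\eta R}{2\mu}-\lambda\Big)\sqrt D .$$

By the Cauchy–Schwarz inequality this event has P-probability at least $\frac14\exp(-O(R^2))$. In this phase g = 1 and $L_w\ge0$. So (4) shows that the next cycle starts with $w_0\ge R'/\sqrt D$, where R′ can be made arbitrarily large by the choice of R.

By (2), with further conditional probability at least 1/2, the noise level of the i-th subsequent phase is at most $\lambda i\sqrt D$ for all i ≤ 4ζ log D. These phases are quiet. Lemma 3(b) gives, for the successive cycles,

$$w_{i+1}\ge\min(1,Bw_i)-C_1\lambda(i+1)/\sqrt D .$$

The constant $C_1$ does not depend on R, because phase k enters that lemma only through $E'_k$.

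Take $R'\ge C_1\lambda$. Then $w_i\ge(B/2)^iR'/\sqrt D$ until w reaches 1/2. Since $B/2=2^{1/\zeta}$, this takes at most (ζ/2) log D + O(1) cycles, and a crash follows. ∎

**Lemma 6.** *From every initial state of the chain Z, the event 𝒮 has probability one.*

*Proof.* We first bound the conditional probability of 𝒮 from below in three situations.

*(i) The clock and the units are bounded by a given constant.* By Lemma 1, an ideal start of a fixed large size is reached with probability bounded away from zero. Lemma 4 then gives a positive lower bound, depending only on the given constant.

*(ii) A crash has occurred after quiet phases.* By Lemma 3(a), the sizes soon decrease geometrically. If $D_*$ is large, (2) shows that with probability at least 1/2 all phases are quiet until the size falls below $D_*$. Lemma 2 then puts us in situation (i).

*(iii) The state is tidy and ρ is sufficiently large.* With probability at least 1/2 the phases before the first cycle are quiet. Apply Lemma 5 twice. With probability at least $p_1^2$, either we reach situation (ii), or two *end* instructions are executed at most ζ log D cycles apart.

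The first *end* resets the counters $j'_1,j'_2$. Whatever instructions are executed before the second, each can only halve one of these registers or leave both unchanged. They therefore finish within $O(D^{-1/3}\log D)$ of valid counter values whose sum is at most ζ log D. The second *end* thus produces a proper start to which Lemma 4 applies. With probability at least 1/2 we obtain either 𝒮 or situation (ii).

Next we show that (i) or (iii) occurs infinitely often. For a unit u written in quadrant p, put

$$\Phi_u=|X_u|+(b+1)(x_p-\rho).$$

By convexity, the mean increment of ρ is always at least −κ. Suppose that $|X_u|>2/\mu$, so that $X_u$ cannot change sign in one round. The mean increment of $\Phi_u$ is then at most

- b − (b+1) + ½ in quadrant p;
- −1 + ½ in quadrant p+1;
- −K + 2(b+1) + ½ in the other two quadrants.

All three numbers are at most −½. Moreover $\Phi_u\le|X_u|$, and $\Phi_u$ has bounded increments. As in [9], a second-order expansion gives, for small s > 0,

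$$E\big[e^{s\Phi_u(n+1)}\mid\text{past}\big]\le(1-s/4)\,e^{s\Phi_u(n)}+O(1).$$

These exponential moments are bounded uniformly in n. By Fatou's lemma, $\liminf_n\max_u\Phi_u(n)<\infty$ almost surely.

So there is almost surely a constant C′ such that, infinitely often, $|X_u|\le2(b+1)\rho+C'$ for all units. At such a time either (iii) holds, or (i) holds with a bound depending on C′. The conditional probability of 𝒮 therefore does not tend to zero. By Lévy's zero–one law, 𝒮 holds almost surely. ∎

### 3.6 Proof of Theorem 1

By Lemma 6 we may assume 𝒮. In every cell $\liminf N_i/n\ge\eta$. For machine cells, (S1) and (1) therefore give $Q_t(\text{choose}_i,1)\to\gamma$. The values of the wait and pay features are eventually exact. This proves assertion 2.

Let $\beta_i(n)$ be the bias of output cell i in round n. Suppose that $|Y_i(n-\nu)|>2\nu/\mu$. Then the modulator keeps its sign during the ν recorded rounds. The expectation of $\beta_i(n)$, given the history before round n−ν, is therefore

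$$\theta\varepsilon\,\big(2I_{Y_i}(n-\nu)-1\big).$$

By (S2) the exceptional rounds have density zero. Apply the strong law for martingales separately to each residue class modulo ν. It shows that the running average of the biases is θε times the average in (S3), up to o(1).

In an output cell, action 1 is eventually chosen with the fixed probability 1−η/2, and ξ then has mean $2\beta_i(n)$. A further application of the strong law, together with (1), shows that $e_t$ is 2γθε times the average in (S3), up to o(1). This proves assertion 1.

The only entries not yet considered are $Q_t(\text{wait}_i,1)$. For ADP they equal $1+\gamma v_t(\text{choose}_i)$. For Q-learning they are running averages of this quantity. They converge whenever the values do. Since Λ(y) is a single point exactly when y converges, assertion 3 follows.

Finally, d and K depend only on m, and ν depends only on η and θ. The code of y affects only the numbers $U_i(a)$, which are computed in Lemma 1. The converse assertion was proved in Section 3.1. ∎

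## 4 Related Work

Two lines of research lead to this article. The first concerns RL on features. Singh, Jaakkola and Jordan [16] identified the limit of Q-learning under a fixed policy, and Kara and Yüksel [11] treat general non-Markovian environments under ergodicity conditions. For a finite ergodic POMDP and a fixed exploring policy with rational data, the limit is rational. Corollary 2 shows how much changes when the policy follows the estimates.

For such policies, Gordon [8] described chattering, and Perkins and Pendrith [14] studied the existence of fixed points. Gopalan and Thoppe [7] use differential inclusions to describe the limits of Q-learning with linear approximation and this kind of exploration. The closest result that we know is in [3]. It gives a finite example of coarse Q-learning, with harmonic step sizes and a smooth choice rule, whose mean dynamics have a periodic orbit and whose estimates almost surely fail to converge. Theorem 1 uses a different exploration rule. It yields arbitrary computable behaviour, for arbitrarily small ε.

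Madani, Hanks and Condon [12] proved that planning in POMDPs is undecidable. Their questions quantify over policies, whereas ours concern one fixed algorithm.

The second line concerns computation by dynamical systems. The use of clipped affine networks comes from Siegelmann and Sontag [15], and computation by piecewise constant drifts from Asarin, Maler and Pnueli [2]. Andrade, Frongillo and Piliouras [1] proved that deterministic replicator dynamics in games are Turing complete. Gamarnik [6] proved that stability of constrained random walks is undecidable, using exact tests for zero. Such tests are not available against an exploring learner.

Blondel et al. [4] treat all initial conditions of noiseless saturated systems. Cummings, Doty and Soloveichik [5] obtain probability-one computation in the limit for chemical reaction networks, by repeating a computation with increasing reliability. Our epochs use the same general idea. The reduction from learning to a walk with sign-dependent drift, and the recovery argument for that walk, are what the present setting additionally requires.

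## 5 Summary and Conclusions

Almost stationarity confines the estimates of RL to a small neighbourhood, but it imposes no regularity on their motion there. For sample-average Q-learning and ADP with η-greedy exploration, a finite ergodic environment can make the estimates follow any computable path. The path can fill nearly the whole range that the transition graph permits. Oscillation proportional to ε, as conjectured in [10], does occur, and no algorithm can tell in general whether it will.

The construction has restrictions. It uses exact transition probabilities and an ideal MDP with tied actions, and its conclusions are asymptotic. It says nothing about typical environments. We have not treated Boltzmann exploration, other step sizes, or other initial tables for Q-learning. Whether convergence is decidable under a smooth exploration rule is left open.

## References

1. G. P. Andrade, R. Frongillo, and G. Piliouras. No-regret learning in games is Turing complete. In *Proc. of the ACM Conference on Economics and Computation*, 2023.
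2. E. Asarin, O. Maler, and A. Pnueli. Reachability analysis of dynamical systems having piecewise-constant derivatives. *Theoretical Computer Science*, 138:35–65, 1995.
3. Coarse learning in Markov decision problems. Preprint, arXiv:2612.17088, 2026.
4. V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis. The stability of saturated linear dynamical systems is undecidable. *Journal of Computer and System Sciences*, 62:442–462, 2001.
5. R. Cummings, D. Doty, and D. Soloveichik. Probability 1 computation with chemical reaction networks. *Natural Computing*, 15:245–261, 2016.
6. D. Gamarnik. On deciding stability of constrained homogeneous random walks and queueing systems. *Mathematics of Operations Research*, 27:272–293, 2002.
7. A. Gopalan and G. Thoppe. Does DQN learn? arXiv:2205.13617, 2022.
8. G. J. Gordon. Chattering in SARSA(λ). Technical report, Carnegie Mellon University, 1996.
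9. B. Hajek. Hitting-time and occupation-time bounds implied by drift analysis with applications. *Advances in Applied Probability*, 14:502–525, 1982.
10. Z. Kalmár, C. Szepesvári, and A. Lőrincz. Module based reinforcement learning for a real robot. In *Proc. of the 6th European Workshop on Learning Robots*, 1997.
11. A. D. Kara and S. Yüksel. Q-learning for stochastic control under general information structures and non-Markovian environments. arXiv:2311.00123, 2023.
12. O. Madani, S. Hanks, and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 147:5–34, 2003.
13. M. Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.
14. T. J. Perkins and M. D. Pendrith. On the existence of fixed points for Q-learning and Sarsa in partially observable domains. In *Int. Conf. on Machine Learning*, 2002.
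15. H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *Journal of Computer and System Sciences*, 50:132–150, 1995.
16. S. Singh, T. Jaakkola, and M. Jordan. Learning without state-estimation in partially observable Markovian decision processes. In *Int. Conf. on Machine Learning*, pages 284–292, 1994.
17. R. I. Soare. *Recursively Enumerable Sets and Degrees*. Springer, 1987.
18. I. Szita, B. Takács, and A. Lőrincz. ε-MDPs: Learning in varying environments. *Journal of Machine Learning Research*, 3:145–174, 2002.
19. C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8:279–292, 1992.
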